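# On Momentum Acceleration of Distributed Approximate Newton Methods: The Global Exponent Is Two Thirds

Claude

*Autonomous unpublished manuscript*

**Abstract.** DANE is a distributed approximate Newton method that gathers one global gradient and solves one local problem per round. Suppose that the objective is $\mu$-strongly convex and that the local and global Hessians differ by at most $\delta$. Momentum then lowers the number of rounds from order $\delta/\mu$ to order $\sqrt{\delta/\mu}$ on quadratics, and near the minimizer in general. We determine how much of this gain survives globally. We first show that Nesterov momentum, with a proximal parameter much larger than $\delta$, converges from any point in $O((\delta/\mu)^{2/3}\log(1/\epsilon))$ rounds. We then prove that the exponent $2/3$ is optimal among all methods with constant coefficients and arbitrary finite memory that use one gradient and one local solve per round. For $L$-smooth objectives, the best complexity in this class has order $\min\{(\delta/\mu)^{2/3},\sqrt{L/\mu}\}\log(1/\epsilon)$. A second gradient, gathered in the same round, restores the exponent $1/2$.

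## 1. Introduction

In distributed empirical risk minimization, $m$ machines hold local risks $F_1,\dots,F_m$ and cooperate to solve
$$\min_{w\in\mathbb R^p}F(w)=\frac1m\sum_{j=1}^mF_j(w).$$
The cost of interest is the number of communication rounds. When the machines hold similar data, the risk $F_1$ on the master machine is a useful model of $F$. The usual assumption is
$$\sup_w\|\nabla^2F_1(w)-\nabla^2F(w)\|\le\delta. \tag{1}$$
This paper studies how far momentum can exploit (1) when the starting point is arbitrary.

### 1.1 Review of DANE and its momentum variant

DANE is due to Shamir et al. (2014). We use the form studied by Yuan and Li (2019), in which only the master solves a local problem. In round $t$, the master broadcasts a query point $w_t$ and obtains the correction $q(w_t)$, where $q=\nabla F-\nabla F_1$. It then computes
$$x_t=\arg\min_xP_t(x),\qquad P_t(x)=F_1(x)+\langle q(w_t),x\rangle+\frac\gamma2\|x-w_t\|^2. \tag{2}$$

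Plain DANE sets $w_{t+1}=x_t$. With $\gamma=\delta$, it converges globally in $O((\delta/\mu)\log(1/\epsilon))$ rounds (see Hendrikx et al., 2020). The DANE-HB method of Yuan and Li adds heavy-ball momentum:
$$w_{t+1}=x_t+\beta(w_t-w_{t-1}),\qquad \gamma=\delta,\qquad\beta=\Big(1-\sqrt{\mu/(\mu+2\delta)}\Big)^2. \tag{3}$$
They prove a bound of $O(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds, which matches the lower bound of Arjevani and Shamir (2015). Their bound is global for quadratic objectives and local otherwise.

**Open issues and motivation.** The optimal order has since been attained globally, by adding an extragradient step (Kovalev et al., 2022). Two questions about momentum itself remain.

- **Question 1.** *Does any momentum rule accelerate DANE globally?* The heavy-ball rule does not. When $F_1$ is an isotropic quadratic, it reduces to Polyak's method, which no tuning accelerates in the worst case (Goujaud et al., 2023). This says nothing about other ways of combining past iterates.
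- **Question 2.** *Is the second gradient necessary?* Neighboring problems suggest that it is not. If $F-F_1$ is convex, accelerated proximal gradient methods need one gradient per step (Beck and Teboulle, 2009). For monotone inclusions, the extragradient step can be replaced by reusing an old evaluation (Malitsky and Tam, 2020).

We answer both questions affirmatively, the second within the class of methods with constant coefficients.

### 1.2 Overview of the contribution

We first analyze DANE-NM, which combines (2) with Nesterov momentum and the unusually large parameter $\gamma\asymp\delta^{4/3}\mu^{-1/3}$. We then consider all *frugal stationary methods*. In each round, such a method evaluates $q$ once, solves one proximal problem for $F_1$, and forms fixed linear combinations of stored vectors. Its memory may have any finite size, and its query point need not be the proximal center.

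**Highlight of results.** Table 1 lists the global guarantees, with $\kappa=L/\mu$.

| Method | Gradients per local solve | Rounds from an arbitrary start |
|---|---|---|
| Plain DANE | 1 | $O(\delta/\mu)$ |
| DANE-HB | 1 | can diverge (Corollary 6) |
| SPAG (Hendrikx et al., 2020) | 1, with adaptive coefficients | $O(\sqrt\kappa)$ in the worst case |
| Kovalev et al. (2022) | 2, in successive rounds | $O(\sqrt{\delta/\mu})$ |
| **DANE-NM, Option I** (Theorem 1) | 1 | $O((\delta/\mu)^{2/3})$ |
| **Every frugal stationary method** (Theorem 3) | 1 | $\Omega(\min\{(\delta/\mu)^{2/3},\sqrt\kappa\})$ |
| **DANE-NM, Option II** (Theorem 2) | 2, in one round | $O(\sqrt{\delta/\mu})$ |

*Table 1: Communication complexity for non-quadratic objectives. The factor $\log(1/\epsilon)$ is omitted.*

- Theorem 1 answers Question 1. To our knowledge, it is the first global bound for DANE with momentum alone whose exponent in $\delta/\mu$ is below one.
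- Theorem 3 is the main result and answers Question 2. For this class of methods, it raises the known lower-bound exponent from $1/2$ to the exact value $2/3$.
- Theorem 2 shows that the obstruction lies in the number of gradients. No additional synchronization is needed to remove it.

### 1.3 Other related work

Catalyst-type schemes reach $\sqrt{\delta/\mu}$ up to logarithms by adding an inner loop (Reddi et al., 2016, for quadratics; Tian et al., 2022). Kovalev et al. (2022) and Jiang et al. (2024) remove the logarithms with an extragradient step in the style of Monteiro and Svaiter (2013). Option II is a variation on the method of Kovalev et al. Both of our upper bounds use the standard potential for accelerated proximal point methods (Güler, 1992).

The closest negative result is that of Goujaud et al. (2023), which concerns the two-parameter heavy-ball family and extends a counterexample of Lessard et al. (2016). We borrow their plan of finding a symmetric orbit, fitting a convex function to it (see also Taylor et al., 2017), and smoothing by convolution. Our orbits are different, because they must also defeat Nesterov's rule and every rule with longer memory.

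The description of algorithms as linear systems follows Lessard et al. (2016), and the term "frugal" comes from Ryu (2020) and Morin et al. (2022). Complex-analytic limits on stationary methods for quadratics appear in Arjevani et al. (2016) and Ugrinovskii et al. (2023). Lemma A.2(a) is an estimate of that kind.

The step (2) is an inexact proximal step, so there is also a link to methods with relative gradient errors (Gannot, 2022; Vasin and Gasnikov, 2026). The lower bound in the latter paper uses quadratic objectives. Here the error must be a difference of gradients of one fixed function, and quadratic instances cause no loss.

### 1.4 Organization and notation

Section 2 presents DANE-NM and its guarantees. Section 3 presents the lower bound, and Section 4 concludes. All proofs are in the appendices.

We assume $\mu\le\delta\le L/2$ throughout. We write $w^*$ for the minimizer of $F$ and $F^*=F(w^*)$. Norms are Euclidean or operator norms. The constants $C,C_0,C_1$, and those hidden by $O(\cdot)$, are absolute.

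## 2. Global Acceleration of DANE by Momentum

### 2.1 The DANE-NM algorithm

> **Algorithm 1: DANE with Nesterov momentum, DANE-NM$(\alpha)$**
>
> Set $\gamma=\mu/(2\alpha^2)$, $\beta=(1-\alpha)/(1+\alpha)$ and $x_{-1}=w_0=x_0$.
>
> For $t=1,2,\dots$, set $w_t=x_{t-1}+\beta(x_{t-1}-x_{t-2})$ and apply the chosen option.
>
> **Option I (one gradient).** Obtain $q(w_t)$. Find $x_t$ with $\|\nabla P_t(x_t)\|\le\delta\|x_t-w_t\|$.
>
> **Option II (two gradients).** Obtain $q(w_t)$ and $q(x_{t-1})$ in the same round. Let $x_t$ minimize $P_t(x)+\frac1{1+\alpha}\langle q(x_{t-1})-q(w_{t-1}),x\rangle$.

### 2.2 Convergence results

**Definition 1 (Problem class).** The class $\mathcal P=\mathcal P(\mu,\delta,L)$ consists of the pairs $(F,F_1)$, in any finite dimension, that satisfy (1) and in which both functions are $\mu$-strongly convex, $L$-smooth, and have Lipschitz Hessians.

**Theorem 1 (One gradient per round).** *Let $(F,F_1)\in\mathcal P$ and $\alpha=\frac14(\mu/\delta)^{2/3}$, so that $\gamma=8\delta^{4/3}\mu^{-1/3}$. From any $x_0$, Option I gives $F(x_t)-F^*\le\epsilon$ whenever*
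$$t\ge8\Big(\frac\delta\mu\Big)^{2/3}\log\frac{3(F(x_0)-F^*)}{2\epsilon}.$$

**Remark 1.** The step (2) is a proximal step on $F$ with relative error of order $\delta/\gamma$. This error inflates the potential by a fraction of order $(\delta/\gamma)^2$ per round, while momentum removes a fraction of order $\sqrt{\mu/\gamma}$. Balancing the two gives the exponent $2/3$.

**Theorem 2 (Two gradients per round).** *Let $(F,F_1)\in\mathcal P$ and $\alpha=\sqrt{\mu/(6\delta)}$, so that $\gamma=3\delta$. From any $x_0$, Option II gives $F(x_t)-F^*\le\epsilon$ whenever*
$$t\ge5\sqrt{\frac\delta\mu}\,\log\frac{3(F(x_0)-F^*)}{2\epsilon}.$$

Neither proof uses $L$ or the Lipschitz continuity of the Hessians.

## 3. The Limit of Acceleration with One Gradient

### 3.1 Frugal stationary methods

**Definition 2.** A *frugal stationary method* keeps a state $s_t$, which is a column of $J$ vectors of $\mathbb R^p$, and iterates
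$$\begin{aligned}w_t&=c^\top s_t,\\ \tau\nabla F_1(x_t)+\gamma x_t&=d^\top s_t+\omega\,q(w_t),\\ s_{t+1}&=As_t+b_1x_t+b_2\nabla F_1(x_t)+b_3\,q(w_t).\end{aligned} \tag{4}$$
Here $A\in\mathbb R^{J\times J}$, $b_1,b_2,b_3,c,d\in\mathbb R^J$, $\omega\in\mathbb R$, and $\tau,\gamma\ge0$ are not both zero. The memory $J$ and the coefficients may depend on $\mu,\delta,L$ in any way, but on nothing else.

The second line of (4) determines $x_t$ uniquely. With exact local solves, the class contains DANE, DANE-HB and Option I. It also contains methods that query an earlier local solution and feed its true gradient back, and methods that extrapolate old corrections. With $\tau=0$, it contains accelerated gradient descent on $F$.

A *run* is a trajectory of (4) from some initial state. A method *converges at rate $\eta>0$* on an instance if there is a state $s^*$ such that every run satisfies
$$x_t\to w^*\qquad\text{and}\qquad\limsup_{t\to\infty}\|s_t-s^*\|^{1/t}\le e^{-\eta}.$$
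Rate $\eta$ corresponds to about $\eta^{-1}\log(1/\epsilon)$ rounds.

### 3.2 The lower bound

**Theorem 3 (Main result).** *There is an absolute constant $C$ with the following property. Suppose that a frugal stationary method converges at rate $\eta$ on every one-dimensional quadratic instance in $\mathcal P$, where*
$$C\max\Big\{\Big(\frac\mu\delta\Big)^{2/3},\sqrt{\frac\mu L}\Big\}\le\eta\le1. \tag{5}$$
*Then there are an infinitely differentiable instance in $\mathcal P$ and a run on it for which $x_t$ does not converge to $w^*$.*

Theorem 1 gives the rate $\frac1{16}(\mu/\delta)^{2/3}$, and accelerated gradient descent gives $\frac12\sqrt{\mu/L}$ (Nesterov, 2004). Both terms in (5) are therefore sharp.

**Corollary 4.** *The supremum of the rates $\eta\le1$ at which a frugal stationary method can converge on all of $\mathcal P$ is $\Theta(\max\{(\mu/\delta)^{2/3},\sqrt{\mu/L}\})$.*

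**Remark 2 (Idea of the proof).** Put $T=1/\eta$. We construct a slowly expanding orbit that enters a new coordinate direction in every round. The construction depends on where the method places its queries.

- Suppose that the queries do not return to earlier local solutions. If the iterate moves at unit speed in each of about $T$ directions, it lies at distance about $T^{3/2}$ from $w^*$. Hiding the pull toward $w^*$ then takes a force of order $\mu T^{3/2}$. A perturbation of $F-F_1$ on a unit ball can supply a force of order $\delta$, and no query sees it.
- Suppose that the queries do return to earlier local solutions. The correction is then out of date by at least one step, so $F-F_1$ can deliver a kick before the method notices it. A convex wall prevents the method from undoing the kick. Unit kicks sustain steps of length at least about $1/(\mu T^{3/2})$, and a unit kick needs only a step of length $1/\delta$.

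Both constructions succeed when $\mu T^{3/2}\ll\delta$.

### 3.3 Divergence from the usual initialization

Theorem 3 chooses the whole initial state. For momentum applied directly to (2), choosing the starting point is enough. A *momentum rule* computes $x_t$ by (2) and sets
$$w_{t+1}=\sum_{i\ge0}(\alpha_ix_{t-i}+\beta_iw_{t-i}),\qquad \alpha_0\ne0,\qquad\sum_i(\alpha_i+\beta_i)=1,$$
with finitely many nonzero coefficients. It *starts at rest* if $x_t=w_t=w_0$ for all $t<0$.

**Theorem 5.** *If a momentum rule satisfies the hypothesis of Theorem 3, then there are an instance in $\mathcal P$ and a point $w_0$ such that the rule, started at rest, has $\|x_t\|\to\infty$ exponentially fast.*

Yuan and Li show that the iteration matrix of (3) on a quadratic instance has spectral radius at most $1-\sqrt{\mu/(\mu+2\delta)}$. We may therefore apply Theorem 5 with $\eta=\sqrt{\mu/(3\delta)}$.

**Corollary 6.** *If $\delta/\mu$ and $L/\delta$ exceed an absolute constant, then DANE-HB with the parameters (3), started at rest and run without line search, diverges to infinity on some instance in $\mathcal P$.*

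### 3.4 Comparison against prior methods

Theorem 3 concerns the class (4) and worst-case pairs satisfying (1). It does not cover line search, restarts, inner loops, adaptive coefficients as in SPAG, or averaging over several local problems. It also excludes a second evaluation of $\nabla F_1$ outside the correction $q$, which occurs in the original DANE when the step size differs from one.

Corollary 6 is consistent with the local theorem of Yuan and Li, because the divergent run starts outside their neighborhood of $w^*$.

The hard pairs do arise from convex distributed problems. If $m\ge1+\delta/\mu$, the functions $F_j=F-(F_1-F)/(m-1)$, for $2\le j\le m$, are convex and complete $F_1$ to a family with average $F$.

## 4. Conclusions

We determined the global value of momentum for DANE under Hessian similarity. There are three findings.

1. **Momentum alone accelerates DANE globally.** With a larger proximal parameter, Nesterov's rule attains the exponent $2/3$.
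2. **Longer memory does not improve this exponent.** Neither does separating the query point from the proximal center.
3. **A second gradient is worth a polynomial factor.** Among stationary methods with one local solve per round, it saves a factor of order $(\delta/\mu)^{1/6}$ when $\kappa\ge(\delta/\mu)^{4/3}$.

It remains open whether several local solves per gradient can replace the second gradient in a stationary method.

## Appendix A. Some Auxiliary Lemmas

The two lemmas below are proved in Appendix D.

**Lemma A.1.** *Let $F$ be differentiable and $\mu$-strongly convex, let $0<\alpha\le\frac12$, and let $\gamma=\mu/(2\alpha^2)$. Given points $x^-,z,x$, put*
$$\bar w=x^-+\tfrac{\alpha}{1+\alpha}(z-x^-),\qquad v=(1-\alpha)x^-+\alpha w^*,\qquad e=\nabla F(x)+\gamma(x-\bar w).$$
*Then*
$$F(x)-F^*+\tfrac\gamma2\|x-v\|^2+\tfrac\gamma2\|x-\bar w\|^2-\langle e,x-v\rangle\le(1-\alpha)(F(x^-)-F^*)+\tfrac{\mu}{4(1+\alpha)}\|z-w^*\|^2 .$$

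**Lemma A.2.** *Let $r=e^\eta>1$. Let $\Phi$ be analytic on $|z|<r$, have real Taylor coefficients, and take no value in $(-\infty,0]$. Then $\Phi>0$ on $(-r,r)$, and:*

*(a) $\Phi(r^{-j})\le(j+1)^2\Phi(1)$ for $j\ge0$, and $\Phi(0)\le\coth^2(\eta/2)\,\Phi(1)$.*

*(b) All Taylor coefficients of $\Phi(z)/(1-z)^4$ are nonnegative.*

We also use two standard facts.

**Envelopes.** Let $\bar F$ be finite and $2\mu$-strongly convex, and let $\Lambda\ge2\mu$. The Moreau envelope
$$x\mapsto\min_y\{\bar F(y)+\tfrac\Lambda2\|x-y\|^2\}$$
is $\mu$-strongly convex and $\Lambda$-smooth, and the minimizing $y$ is $1$-Lipschitz in $x$. If $g\in\partial\bar F(y)$, then $y$ is the minimizer at $x=y+g/\Lambda$, and the envelope has gradient $g$ there.

**Bumps.** Fix a smooth function $\chi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. The *bump* with center $v_0$, radius $R$ and vector $e$ is
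$$v\mapsto\langle e,v-v_0\rangle\,\chi(\|v-v_0\|^2/R^2).$$
It has gradient $e$ within distance $R/2$ of $v_0$ and vanishes beyond distance $R$. In every dimension, its second and third derivatives are bounded by $C_0\|e\|/R$ and $C_0\|e\|/R^2$.

## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 1

Let $z_t=x_{t-1}+(x_t-x_{t-1})/\alpha$. Apply Lemma A.1 with $(x^-,z,x)=(x_{t-1},z_{t-1},x_t)$. Then $\bar w=w_t$ and $x_t-v=\alpha(z_t-w^*)$. Moreover,
$$e=\nabla P_t(x_t)+q(x_t)-q(w_t),$$
so $\|e\|\le2\delta\|x_t-w_t\|$. Since $4\delta^2/\gamma^2=\alpha/4$, Young's inequality gives
$$\langle e,x_t-v\rangle\le\tfrac\gamma2\|x_t-w_t\|^2+\tfrac\alpha4\cdot\tfrac\gamma2\|x_t-v\|^2 .$$
Put $\mathcal E_t=F(x_t)-F^*+\frac\mu4(1-\frac\alpha4)\|z_t-w^*\|^2$. We obtain
$$\mathcal E_t\le(1-\alpha)(F(x_{t-1})-F^*)+\tfrac{\mu}{4(1+\alpha)}\|z_{t-1}-w^*\|^2\le(1-\tfrac\alpha2)\mathcal E_{t-1},$$
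because $(1+\alpha)(1-\frac\alpha2)(1-\frac\alpha4)\ge1$ for $\alpha\le\frac13$. Finally, $z_0=x_0$ and strong convexity give $\mathcal E_0\le\frac32(F(x_0)-F^*)$. ∎

### B.2 Proof of Theorem 2

Let $e_t=q(x_t)-q(w_t)$, so that $e_0=0$, and let
$$z_t=x_{t-1}+(x_t-x_{t-1}-e_t/\gamma)/\alpha.$$
Apply Lemma A.1 with $(x^-,z,x)=(x_{t-1},z_{t-1},x_t)$. Now $\bar w=w_t-e_{t-1}/(\gamma(1+\alpha))$, and the optimality condition for $x_t$ gives $e=e_t$. Completing the square,
$$\tfrac\gamma2\|x_t-v\|^2-\langle e_t,x_t-v\rangle=\tfrac\mu4\|z_t-w^*\|^2-\tfrac1{2\gamma}\|e_t\|^2 .$$
Also $\|e_t\|\le\delta\|x_t-w_t\|\le\frac\gamma3\|x_t-\bar w\|+\frac13\|e_{t-1}\|$. Hence
$$\tfrac1\gamma\|e_t\|^2\le\tfrac\gamma2\|x_t-\bar w\|^2+\tfrac49\cdot\tfrac1{2\gamma}\|e_{t-1}\|^2 .$$
Add this to the inequality of Lemma A.1. The potential
$$\mathcal E_t=F(x_t)-F^*+\tfrac\mu4\|z_t-w^*\|^2+\tfrac1{2\gamma}\|e_t\|^2$$
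then satisfies $\mathcal E_t\le\mathcal E_{t-1}/(1+\alpha)\le(1-\frac\alpha2)\mathcal E_{t-1}$. Again $\mathcal E_0\le\frac32(F(x_0)-F^*)$, and $2/\alpha\le5\sqrt{\delta/\mu}$. ∎

## Appendix C. Proofs for Section 3

Fix a method satisfying the hypothesis of Theorem 3, with $C$ sufficiently large. Put
$$\Lambda=L/2,\qquad r=e^\eta,\qquad\theta=r^{-2}.$$
By (5), we have $\Lambda\ge C^2\mu/2$ and $\eta/2\le1-1/r\le1-\theta\le2\eta$.

### C.1 The method as a linear system

All our instances have the form
$$F_1=F+\tfrac\delta4\|\cdot\|^2-h,$$
where $F$ is $\mu$-strongly convex and $\Lambda$-smooth, $\|\nabla^2h\|\le\delta/2$, and both functions have Lipschitz Hessians. Then $0\preceq\nabla^2F_1-\nabla^2F\preceq\delta I$, so $(F,F_1)\in\mathcal P$.

Along a run, define
$$g_t=\nabla F(x_t),\quad e_t=\nabla h(x_t),\quad e'_t=\nabla h(w_t),\quad y_t=x_t-g_t/\Lambda,\quad u_t=y_t+e_t/\Lambda .$$
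Then
$$q(w_t)=e_t'-\tfrac\delta2w_t,\qquad\nabla F_1(x_t)=(\Lambda+\tfrac\delta2)x_t-\Lambda u_t.$$
Substitute these expressions into (4) and solve for $x_t$. The result is a linear system $\Sigma$ that does not depend on the instance:
$$s_{t+1}=\bar As_t+\bar bu_t+\bar b'e'_t .$$
Its inputs are $u_t,e_t'$ and its outputs are $x_t,w_t$. Conversely, a trajectory of $\Sigma$ is a run on the instance given by $(F,h)$ whenever
$$\nabla F(x_t)-\nabla h(x_t)=\Lambda(x_t-u_t),\qquad\nabla h(w_t)=e_t' \quad\text{for all }t. \tag{6}$$

For $F=\frac\Lambda2x^2$ and $h=0$, both inputs vanish. Hence $\bar A$ has spectral radius at most $1/r$.

Let $z$ denote the unit delay. The transfer functions of $\Sigma$ have real coefficients and are analytic on $|z|<r$. We name them by
$$\Lambda(x-u)=-Ku+We',\qquad w=Du+Ee'. \tag{7}$$
From (4), we have $D(0)=0$ and
$$1-\frac{K(0)}\Lambda=\frac{\tau\Lambda}{\tau(\Lambda+\delta/2)+\gamma}<1,$$
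so $K(0)>0$. Define $\Phi=K+2\mu$.

**Lemma C.1.** *The function $\Phi$ satisfies the hypothesis of Lemma A.2, and*
$$\Phi(1/r)\le8\mu,\qquad\Phi(\theta)\le18\mu,\qquad K(0)\le\Lambda/4 .$$

*Proof.* Suppose that $K(z_0)=-a$ with $a\ge2\mu$ and $|z_0|<r$. Then $z_0\ne0$. The inputs $u_t=z_0^{-t}$ and $e'_t=0$, with states $s_t=z_0^{1-t}(I-z_0\bar A)^{-1}\bar b$, form a complex trajectory of $\Sigma$. Along it,
$$x_t=(1+a/\Lambda)z_0^{-t},\qquad\Lambda(x_t-u_t)=\frac{a\Lambda}{a+\Lambda}x_t .$$
By (6), its real and imaginary parts are runs on the quadratic of curvature $a\Lambda/(a+\Lambda)\in[\mu,\Lambda]$. On that instance $s^*=0$, and $x_t$ is a linear function of $s_t$. The assumed rate forces $|z_0|^{-1}\le1/r$, a contradiction.

For $F=\frac\Lambda2(x-1)^2$ and $h=0$, we have $u_t\equiv1$ and $x_t\to1$. Thus $K(1)=0$ and $\Phi(1)=2\mu$. Lemma A.2(a) now gives the first two bounds. It also gives $K(0)\le18\mu/\eta^2\le\Lambda/4$, by (5) and $\coth(\eta/2)\le3/\eta$. ∎

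### C.2 From an expanding orbit to an instance

Work in $\mathbb R\oplus\ell^2(\mathbb Z)$, with orthonormal basis $\mathbf 1_*$ and $(\mathbf 1_j)_{j\in\mathbb Z}$. We call the $\mathbf 1_*$-coordinate the *clock*. Let $S$ fix $\mathbf 1_*$ and send $\mathbf 1_j$ to $\mathbf 1_{j+1}$.

A *spiral* is a sequence $v_t=(rS)^tv_0$, $t\in\mathbb Z$, where $v_0$ has absolutely summable coordinates. A power series $G$ with absolutely summable coefficients acts on spirals by $(Gv)_t=\sum_{i\ge0}G_iv_{t-i}$.

We use two kinds of spirals. The first is $\iota_t=r^t\mathbf 1_*$, for which $G\iota=G(1/r)\iota$. For the second, let $\xi$ be a power series with polynomially bounded coefficients, and set $\xi_i=0$ for $i<0$. Define
$$[\xi]_t=\sum_jr^j\xi_{t-j}\mathbf 1_j .$$
Then $G[\xi]=[G\xi]$ and $\langle[\xi]_0,[\zeta]_s\rangle=\sum_{i\ge0}\theta^i\xi_i\zeta_{i+s}$.

Cauchy–Schwarz gives $\|[\zeta]_0\|\ge\sqrt{1-\theta}\,|\zeta(\theta)|$. Taking $\zeta=(1-z^{t-s})\xi$ yields
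$$\|[\xi]_t-[\xi]_s\|\ge r^t(1-\theta^{t-s})\sqrt{1-\theta}\,|\xi(\theta)|\qquad(s<t). \tag{8}$$

A pair of spirals $(y,g)$ is *$\lambda$-convex* if there are numbers $f_t=r^{2t}f_0$ such that
$$f_s-f_t-\langle g_t,y_s-y_t\rangle\ge\tfrac\lambda2\|y_s-y_t\|^2\qquad\text{for all }s,t. \tag{9}$$
For every real $a$, the pair $(y,ay)$ is $a$-convex. For fixed $y$, the parameters $\lambda$ add when the spirals $g$ are added.

**Lemma C.2 (Realization).** *Let $y,g,e,e'$ be spirals with $y_0\ne0$ and $e_0\neq0$. Put*
$$u=y+e/\Lambda,\qquad x=y+g/\Lambda,\qquad w=Du+Ee',\qquad R_t=2C_0\|e_t\|/\delta .$$
*Suppose either that $e'=0$ and $B_t=\{x_t\}$, or that $e'_t=e_{t-k}$ and $B_t=\{x_t,w_{t+k}\}$ for some $k\ge1$. Assume:*

*(a) $g-e=-Ku+We'$.*

*(b) The pair $(y,g)$ is $4\mu$-convex.*

*(c) Every term of $x$ and $w$, other than those listed in $B_0$, is at distance at least $10R_0$ from $B_0$. For all but finitely many terms, this holds for the clock coordinate alone.*

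*Then there are a smooth instance in $\mathcal P$, with $w^*=0$, and a run on it with $\|x_t\|=r^t\|x_0\|>0$.*

*Proof.* **Step 1: reduction to finite dimension.** Let $\Pi_\ell$ keep the clock and send $\mathbf 1_j$ to $\mathbf 1_{j\bmod\ell}$. It turns $S$ into a cyclic shift and preserves all the linear relations above.

For summable $v,v'$, the inner product $\langle\Pi_\ell v,\Pi_\ell v'\rangle$ is bounded by $\|v\|_1\|v'\|_1$ and tends to $\langle v,v'\rangle$ as $\ell\to\infty$. For two spirals, the quantity
$$r^{-2\max(s,t)}\langle\Pi_\ell v_s,\Pi_\ell v'_t\rangle$$
depends only on $s-t$, and is at most $r^{-|s-t|}\|v_0\|_1\|v_0'\|_1$ in absolute value. It therefore converges uniformly in $s,t$.

For $s\ne t$, we have $\|y_s-y_t\|\ge(1-1/r)\|y_0\|r^{\max(s,t)}$. Fix a large $\ell$ and replace all vectors by their images. By (b) and the uniform convergence, there is $\epsilon_0>0$ such that
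$$f_s-f_t-\langle g_t,y_s-y_t\rangle-\mu\|y_s-y_t\|^2\ge\epsilon_0r^{2\max(s,t)}\qquad(s\ne t). \tag{10}$$
Since the clock is unchanged, (c) remains true with $9$ in place of $10$. By self-similarity, it also holds with $B_t,R_t$ in place of $B_0,R_0$. As $x_s\to0$ when $s\to-\infty$, we get $\|x_t\|\ge9R_t>0$.

**Step 2: construction of $F$.** Add an index $-\infty$, at which $x,y,g,f$ are all zero. By taking limits, (10) extends to this index. For $t\in\{-\infty,0,1,2,\dots\}$, let
$$Q_t(y)=f_t+\langle g_t,y-y_t\rangle+\mu\|y-y_t\|^2,\qquad\bar F=\sup_tQ_t .$$
For $s\ne t$, the difference $Q_s-Q_t$ is affine. Its slope has norm at most $Mr^{\max(s,t)}$, for some $M$ independent of $s,t$. By (10), its value at $y_s$ is at least $\epsilon_0r^{2\max(s,t)}$.

Taking $s=-\infty$ shows that $\bar F$ is finite. For each $s$, the same bounds show that $\bar F=Q_s$ on the open ball of radius $\epsilon_1=\epsilon_0/M$ about $y_s$.

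The function $\bar F$ is $2\mu$-strongly convex, so its Moreau envelope is $\mu$-strongly convex and $\Lambda$-smooth. Within distance $\epsilon_1$ of $x_s$, this envelope agrees with the envelope of $Q_s$, which is a quadratic with gradient $g_s$ at $x_s$.

Convolve the envelope with an even smooth probability density supported in the ball of radius $\epsilon_1/2$. The result $F$ is infinitely differentiable, $\mu$-strongly convex and $\Lambda$-smooth, and has a bounded third derivative. It satisfies $\nabla F(x_t)=g_t$ for $t\ge0$, and $\nabla F(0)=0$.

**Step 3: construction of $h$.** Set $k=0$ if $e'=0$. For each $t\ge-k$, place bumps with vector $e_t$ as follows. If $B_t$ has diameter at most $2R_t$, use one bump of radius $4R_t$ centered at $x_t$. Otherwise, use a bump of radius $R_t$ at each of its two points.

By Step 1, all supports are disjoint, and those belonging to $B_t$ contain no other term of $x$ or $w$. The radii are bounded below, so the family is locally finite. Its sum $h$ is smooth, has a bounded third derivative, and satisfies $\|\nabla^2h\|\le\delta/2$. For $t\ge0$, we have $\nabla h(x_t)=e_t$ and $\nabla h(w_t)=e'_t$.

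**Step 4: the run.** The states
$$s_t=\sum_{i\ge0}\bar A^i(\bar bu_{t-1-i}+\bar b'e'_{t-1-i})$$
form a trajectory of $\Sigma$. By (7) and (a), its outputs are $x$ and $w$. Steps 2 and 3 verify (6) for $t\ge0$. ∎

### C.3 An orbit that is almost convex

The next lemma concerns the orbit in which each coordinate, once entered, moves at constant speed. The gradients that the method requires along this orbit violate convexity by only $O(\mu)$, whatever the method is.

**Lemma C.3.** *Let $\xi=(1-z)^{-2}$. The pair $([\xi],-[\Phi\xi])$ is $(-C_1\mu)$-convex, for an absolute constant $C_1\ge8$.*

*Proof.* By self-similarity, it suffices to check (9) at $t=0$. Let $H=\Phi/(1-z)^4$. By Lemma A.2(b), its coefficients $H_i$ are nonnegative. Since $\Phi\xi=(1-z)^2H$, summation by parts gives
$$\psi(s):=\langle[\Phi\xi]_0,[\xi]_s\rangle=\sum_{i\ge0}H_i\theta^i\pi(i+s),\qquad\pi(l)=\xi_l-2\theta\xi_{l+1}+\theta^2\xi_{l+2}.$$
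Here $\xi_l=\max\{l+1,0\}$. For $l\ge-1$,
$$\pi(l)=(1-\theta)^2(l+1)-2\theta(1-\theta),$$
while $\pi(l)\ge0$ for $l\le-2$. Consequently, for $i\ge0$,
$$\pi(i+s)-\pi(i)\ge(1-\theta)^2\max\{s,-(i+1)\}.$$
It follows that $\psi(s)-\psi(0)\ge\max\{sM_1,-M_2\}$, where
$$M_1=(1-\theta)^2H(\theta)=O(\mu/\eta^2),$$
$$M_2=(1-\theta)^2\sum_i(i+1)H_i\theta^i\le\frac{(1-\theta)^2H(1/r)}{1-1/r}=O(\mu/\eta^3).$$
These estimates use Lemma C.1 and $(i+1)r^{-i}\le1/(1-1/r)$.

Choose $f_0=-M_1/(2\eta)$. The left side of (9) is $\Gamma=f_s-f_0+\psi(s)-\psi(0)$. Put
$$\zeta=2\eta s,\qquad U=\max\{1,e^\zeta\}(1-e^{-|\zeta|})^2 .$$

- If $\zeta\ge-2$, then $\Gamma\ge-\frac{M_1}{2\eta}(e^\zeta-1-\zeta)\ge-\frac{3M_1}{2\eta}U$. For $\zeta\ge0$, the last step follows from $U=e^\zeta-2+e^{-\zeta}$. For $-2\le\zeta\le0$, it follows from $e^\zeta-1-\zeta\le\zeta^2/2$ and $1-e^\zeta\ge0.43|\zeta|$.
- If $\zeta<-2$, then $f_s\ge f_0$ and $U\ge\frac12$. Hence $\Gamma\ge-2M_2U$.

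In both cases $\Gamma\ge-O(\mu/\eta^3)\,U$. By (8),
$$\|[\xi]_s-[\xi]_0\|^2\ge\frac{U}{(1-\theta)^3}\ge\frac{U}{8\eta^3},$$
and the lemma follows. ∎

### C.4 Proof of Theorem 3

Put $X=1-K(1/r)/\Lambda$ and $\Delta=D(1/r)/X$. Lemma C.1 gives $X\ge\frac34$.

In both constructions below, the clock part of $u$ is $V\iota$ for some $V>0$, and $e'$ has no clock part. By (7), the clocks of $x_t$ and $w_t$ are then $XVr^t$ and $\Delta XVr^t$.

If $\Delta>0$, let $k$ be the integer with $r^{-1/2}\le\Delta r^k<r^{1/2}$. Every term other than $x_0$ and $w_k$ has a clock that differs from each of theirs by a factor of at least $r^{1/2}$. Its clock distance from both is therefore at least
$$XVr^{-1/2}(1-r^{-1/2})\ge V\eta/6. \tag{11}$$
If $\Delta\le0$, every term other than $x_0$ has at least this clock distance from $x_0$.

**Case I: $\Delta\le0$ or $k\le0$.** Let $a=(2C_1+4)\mu$ and $\nu=1+a/\Lambda\le2$. With $\xi=(1-z)^{-2}$, define
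$$y=[\xi]+\eta^{-1}\iota,\qquad e=ay,\qquad e'=0,\qquad g=(a+2\nu\mu)y-\nu\Phi y .$$
We check the three conditions of Lemma C.2.

*Condition (a).* We have $u=\nu y$, so $g-e=-Ku$.

*Condition (b).* By Lemma C.3 and $\Phi(1/r)\le8\mu$, the pair $(y,-\Phi y)$ is $(-C_1\mu)$-convex. Hence $(y,g)$ is convex with parameter at least $a-2C_1\mu=4\mu$.

*Condition (c).* Here $V=\nu/\eta$, so the clock distance in (11) is at least $\frac16$. The only term not covered by (11) is $w_k$, when $\Delta>0$. Its $\mathbf 1_0$-coordinate is $\nu(D\xi)_k=0$, because $k\le0$ and $D(0)=0$. The same coordinate of $x_0$ is $\nu(1-K(0)/\Lambda)\ge\frac34$. On the other hand,
$$\|y_0\|^2=\sum_{i\ge0}\theta^i(i+1)^2+\eta^{-2}=O(\eta^{-3}).$$
By (5), $R_0=O(\mu\eta^{-3/2}/\delta)=O(C^{-3/2})$. Thus $10R_0\le\frac16$ for large $C$.

Lemma C.2 now gives a divergent run.

**Case II: $\Delta>0$ and $k\ge1$.** Let
$$a=14\mu,\qquad\Psi=K+a,\qquad N=1-K/\Lambda+z^kW .$$
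By Lemma C.1, we have $\Psi(0)>0$, $0<\Psi(\theta)\le30\mu$ and $\frac34\le N(0)\le1$. Set $\sigma=1$ if $N(\theta)\ge\frac14$, and $\sigma=-1$ otherwise.

Choose a smooth convex function $\phi:\mathbb R\to\mathbb R$ that vanishes on $[0,\infty)$, has a compactly supported second derivative, and satisfies $\phi'(-1/(4\Psi(0)))\le-1$. This is the wall mentioned in Remark 2.

Define power series $\xi$ and $n$ recursively by
$$\Psi\xi=n+\sigma N,\qquad n_i=-\phi'(\xi_i)\ge0. \tag{12}$$
Each $\xi_i$ is uniquely determined, because $v\mapsto\Psi(0)v+\phi'(v)$ is an increasing bijection.

*Boundedness.* Consider the scalar signals
$$y_i=\xi_i,\qquad g_i=a\xi_i-n_i,\qquad e_i=\sigma\,\mathbb I\{i=0\},\qquad e'_i=\sigma\,\mathbb I\{i=k\}.$$
Equation (12) says exactly that $g-e=-K(y+e/\Lambda)+We'$. These signals therefore define a trajectory of $\Sigma$ from the zero state, with $x_i=y_i+g_i/\Lambda$.

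For $i>k$, condition (6) holds with $h=0$ and with $F$ equal to the Moreau envelope of $\frac a2y^2+\phi(y)$. This is a smooth instance in $\mathcal P$ with minimizer $0$. If $x_i\not\to0$, the theorem is proved. We may therefore assume that $x_i\to0$, so that $\xi_i$ and $n_i$ are bounded.

*Size of the response.* We claim that
$$\xi(\theta)\ge\frac1{120\mu}. \tag{13}$$
If $\sigma=1$, then $\Psi(\theta)\xi(\theta)\ge N(\theta)\ge\frac14$.

If $\sigma=-1$, the constant term of (12) reads $\Psi(0)\xi_0+\phi'(\xi_0)=-N(0)\ge-1$. The choice of $\phi$ forces $\Psi(0)\xi_0>-\frac14$. Hence $n_0=N(0)+\Psi(0)\xi_0\ge\frac12$, and
$$\Psi(\theta)\xi(\theta)\ge n_0-N(\theta)\ge\tfrac14.$$
In both cases, (13) follows from $\Psi(\theta)\le30\mu$.

*The spirals.* Put $V=\sqrt{1-\theta}\,\xi(\theta)$, and define
$$y=[\xi]+V\iota,\qquad g=[a\xi-n]-K(1/r)V\iota,\qquad e=[\sigma],\qquad e'=[\sigma z^k].$$
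Then $e'_t=e_{t-k}$. We again check the conditions of Lemma C.2.

*Condition (a).* This follows from (12) and $K\iota=K(1/r)\iota$.

*Condition (b).* Convexity of $\phi$, applied in each coordinate, shows that $([\xi],-[n])$ is $0$-convex, with $f_t=\sum_jr^{2j}\phi(\xi_{t-j})$. Add the values associated with the two linear terms of $g$. Since $K(1/r)\le6\mu$, the left side of (9) for $(y,g)$ is then at least
$$7\mu\|[\xi]_s-[\xi]_t\|^2-3\mu V^2(r^s-r^t)^2 .$$
By (8), $V|r^s-r^t|\le\|[\xi]_s-[\xi]_t\|$. The displayed quantity is therefore at least $2\mu\|y_s-y_t\|^2$.

*Condition (c).* Here $\|e_0\|=1$, so $R_0=2C_0/\delta$. By (13) and (5), the clock distance in (11) is at least
$$\frac{V\eta}6\ge\frac{\eta^{3/2}}{1020\mu}\ge\frac{C^{3/2}}{1020\,\delta}.$$
This exceeds $10R_0$ for large $C$.

Lemma C.2 gives a divergent run in this case too. ∎

### C.5 Proof of Theorem 5

Let $\lambda=\gamma+\delta/2$. For our instances, the optimality condition of (2) is
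$$g_t-e_t=\lambda(w_t-x_t)-e_t' .$$
Comparing with (7) gives $D=1-K/\Lambda-K/\lambda$. Therefore, by Lemma C.1 and (5),
$$\Delta=1-\frac{K(1/r)}{\lambda X}\ge1-\frac{16\mu}\delta\ge r^{-1/2}.$$
So Case I applies. We obtain a function $F$ with $\nabla F(0)=0$, and a divergent spiral run with $e'=0$. It remains to enter this run from rest.

**Step 1: steering.** The initial state of the spiral run is $\sum_{i\ge0}\bar A^i\bar bu_{-1-i}$. By the Cayley–Hamilton theorem, $\Sigma$ can reach this state from zero in $J$ steps with $e'=0$.

Thus, for any $t_0\ge0$, there is a trajectory of $\Sigma$ that vanishes before time $t_0$, takes $J$ steering steps, and then follows the spiral. Re-index along this trajectory, and put
$$e_t=\nabla F(x_t)-\Lambda(x_t-u_t),\qquad R_t=2C_0\|e_t\|/\delta.$$
These agree with the earlier values on the spiral, and $e_t=0$ for $t<t_0$. By (6), we need a function $h$ with $\nabla h(x_t)=e_t$ and $\nabla h(w_t)=0$. To make room for the new bumps, we add one coordinate.

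**Step 2: a separating coordinate.** Add a coordinate $v$, add $\frac a2v^2$ to $F$ with $a\in[\mu,\Lambda]$, and start this coordinate at rest at $v_0$.

From rest, a momentum rule can be written as
$$w_t=w_0+\sum_{0\le s<t}\rho_{t-s}(x_s-w_s),$$
where $\rho_1=\alpha_0\ne0$. Put $\rho_0=1$ and $\vartheta=\lambda/(\lambda+a)$. The new coordinates of $w_t$ and $x_t$ are $v_0Y_t(\vartheta)$ and $v_0\vartheta Y_t(\vartheta)$, where
$$Y_t=1+(\vartheta-1)\sum_{s<t}\rho_{t-s}Y_s .$$
The polynomial $Y_t$ has degree exactly $t$. Among the polynomials $0$, $Y_s$, and $\vartheta Y_s$ with $s\ne t$, only $Y_{t+1}$ can therefore equal $\vartheta Y_t$. Moreover,
$$Y_{t+1}-\vartheta Y_t=(\vartheta-1)\sum_{s\le t}(\rho_{t+1-s}-\rho_{t-s})Y_s .$$

If every $\rho_i$ were $1$, the rule would act as plain DANE. Its rate on $F=\frac\mu2x^2$ would be $\log(1+\mu/\lambda)\le2\mu/\delta<\eta$, contrary to the hypothesis. We may thus choose $t_0$ with $\rho_{t_0+1}\ne\rho_{t_0}$. The last display is then a nonzero polynomial for every $t\ge t_0$.

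Choose $a$ outside a countable set, so that all these distinct polynomials take distinct values at $\vartheta$. Convergence on quadratics gives $Y_s(\vartheta)\to0$. Hence, for each $t\ge t_0$, the value $\vartheta Y_t(\vartheta)$ is at positive distance from the set of all the other values.

**Step 3: the bumps.** We claim that, for large $v_0$, every $x_t$ with $t\ge t_0$ is more than $2R_t$ away from all other trajectory points.

For large $t$, this holds whatever $v_0$ is. The spiral points are separated by Step 1 in the proof of Lemma C.2. The finitely many earlier points are far away, because $\|x_t\|\ge9R_t\to\infty$ in the original coordinates. For the finitely many remaining $t$, Step 2 gives the claim once $v_0$ is large.

For each $t\geq t_0$ with $e_t\ne0$, place a bump with vector $e_t$ and radius $R_t$ at $x_t$. The supports are disjoint, and their sum is the required $h$. At every trajectory point, its gradient has no component in the new coordinate. Thus (6) holds, and the run starts at rest and diverges exponentially. ∎

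## Appendix D. Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma A.1

Convexity gives $F(x)\le F(v)+\langle e+\gamma(\bar w-x),x-v\rangle$. Also,
$$2\langle\bar w-x,x-v\rangle=\|\bar w-v\|^2-\|x-v\|^2-\|x-\bar w\|^2 .$$
The left side of the lemma is therefore at most $F(v)-F^*+\frac\gamma2\|\bar w-v\|^2$. Strong convexity gives
$$F(v)-F^*\le(1-\alpha)(F(x^-)-F^*)-\tfrac\mu2\alpha(1-\alpha)\|x^--w^*\|^2 .$$
Since $\bar w-v=\frac\alpha{1+\alpha}[(z-w^*)+\alpha(x^--w^*)]$, Jensen's inequality gives
$$\tfrac\gamma2\|\bar w-v\|^2\le\tfrac\mu{4(1+\alpha)}\big(\|z-w^*\|^2+\alpha\|x^--w^*\|^2\big).$$
Add the last two bounds. The coefficient of $\|x^--w^*\|^2$ is nonpositive because $\alpha\le\frac12$. ∎

### D.2 Proof of Lemma A.2

The principal square root $Z=\sqrt\Phi$ is analytic, has positive real part, and is real on $(-r,r)$.

(a) For $0\le\zeta\le1$, Harnack's inequality in the disk $|z|<r$ gives
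$$\frac{Z(\zeta)}{Z(1)}\le\frac{r+1}{r-1}\cdot\frac{r-\zeta}{r+\zeta}.$$
At $\zeta=r^{-j}$, the right side is $\tanh((j+1)\eta/2)/\tanh(\eta/2)\le j+1$. At $\zeta=0$, it is $\coth(\eta/2)$.

(b) Since $Z$ has real coefficients, the Schwarz formula gives, for $|z|<1$,
$$Z(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1+2\sum_{j\ge1}z^j\cos j\varphi\Big)\operatorname{Re}Z(e^{\mathrm i\varphi})\,d\varphi .$$
Dividing the bracket by $(1-z)^2$ takes partial sums of its coefficients twice. By Fejér's identity, the resulting coefficient of $z^j$ is
$$\frac{\sin^2((j+1)\varphi/2)}{\sin^2(\varphi/2)}\ge0.$$
Thus $Z/(1-z)^2$ has nonnegative coefficients, and so does its square $\Phi/(1-z)^4$. ∎
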